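# REGRESSION TUNING: JOINT CONVEX TRAINING AND TUNING AT THE FULL-GRADIENT RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hyperparameters are usually tuned by training many times, or by slowing down one training run so that a zeroth-order method can keep up. Consider a jointly convex objective $f(x,y)$, with gradients in the weights $x$ and only exact function values for the $m$ hyperparameters $y$. The standard bounds for both approaches multiply the cost of training by $m$. We show that in long runs this factor can be removed without intervening in the training algorithm.

Our randomized tuner watches a single run and predicts $\nabla_y f$ from $\nabla_x f$ by ridge regression. It measures $\nabla_y f$ on only $m\sqrt T$ of the $T$ steps, up to logarithms of $T$ and the accuracy. The accelerated version also takes one directional difference per step. For Lipschitz, smooth, and ill-conditioned smooth strongly convex objectives, the run attains the optimal worst-case rate of full-gradient methods, with a leading constant arbitrarily close to optimal. With condition number $\kappa$, a total of $O(\sqrt\kappa\log(1/\epsilon)+m^4\log^2(\kappa/\epsilon))$ oracle calls gives relative accuracy $\epsilon$ with probability $0.99$. For stochastic Lipschitz losses the tuner works with any no-regret trainer. With SGD, its error is minimax optimal in high dimension up to a logarithm, in terms of the numbers of training samples and inspected samples.

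## 1 INTRODUCTION

Training a model once is expensive, and tuning its hyperparameters typically repeats that expense. It is therefore attractive to adjust the hyperparameters while one run is in progress. *Joint Descent: Training and Tuning Simultaneously* (Anonymous) models this task as minimizing a jointly convex $f(x,y)$ from values of $f$ and $\nabla_x f$. It obtains $m\sqrt\kappa$ iterations up to logarithms, where $m$ is the dimension of $y$, and argues that this is optimal because accelerated zeroth-order optimization over $y$ alone costs as much. That is still the cost of $m$ training runs.

Other methods for two blocks of variables meet the same product. Nesting an accelerated method inside a cutting-plane method takes $\tilde O(m\sqrt\kappa)$ training gradients, although it needs no smoothness in $y$ (Gladin et al., 2021). Kovalev et al. (2022) separate the condition numbers of the blocks, but each of their $y$-gradients costs $m$ function values here. For the related saddle-point problem, Fomin & Gasnikov (2026) reduce the product to $\tilde O(m+\sqrt{m\kappa})$ using short inner runs and centers of gravity. On the other side, Dorn et al. (2026) prove that $\Omega(m\min\{m,\sqrt\kappa\})$ function values are necessary. This confirms the Joint Descent bound up to logarithms when $\sqrt\kappa\le m$, but leaves room when training is long compared with the number of hyperparameters.

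Our approach is to predict the missing partial derivatives. Predicted gradients appear in Jaderberg et al. (2017), and are debiased through control variates in Hanzely et al. (2018) and Ciosek et al. (2025). Such schemes help only if the predictions are good. Our main observation is that joint convexity forces a *linear* prediction from $\nabla_x f$ to be good enough, in a metric that is learned along with it.

The proofs borrow several tools. Quadratic surrogates and determinant potentials come from the Online Newton Step (Hazan et al., 2007) and MetaGrad (van Erven & Koolen, 2016). Measuring when a leverage score is large comes from selective sampling (Cesa-Bianchi et al., 2009). The accelerated potential adapts those of exactly optimal gradient methods (Kim & Fessler, 2016; Van Scoy et al., 2018; Taylor & Drori, 2023).

### 1.1 Our setup

Let $x\in\mathbb R^{n_x}$, $y\in\mathbb R^m$ and $z=[x,y]$. We minimize a jointly convex $f$ with minimizer $z^*$. One oracle call returns either $\nabla_x f(z)$ or the exact value $f(z)$. For nonsmooth $f$, the first oracle returns any partial subgradient.

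We separate two roles.

1. The **trainer** runs a fixed first-order recursion on $x$, using the gradients $\nabla_x f(x_t,y_t)$. It is never restarted or rolled back, and its coefficients do not depend on $m$ or on the tuner.
2. The **tuner** reads the trainer's iterates and gradients and chooses $y_t$. It evaluates $f$ only at the current weights $x_t$.

A *probe* is one directional finite difference in $y$. An *inspection* computes all of $\nabla_y f$ from $m$ finite differences. We write the algorithms with exact derivatives. Appendix A.5 shows that the theorems hold with finite differences once their step is sufficiently small.

### 1.2 Our contributions

**Theorem 1 (Informal Restatement of Theorems 6 and 7).** *Fix $\theta\in(0,1/10]$ and $\delta\in(0,1)$. Let $f$ be jointly convex, with a minimizer within distance $R$ of the starting point. One run with $T\ge2$ training gradients gives the following guarantees. The first row holds in expectation and the others with probability $1-\delta$. Hidden constants depend only on $\theta,\delta$.*

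| Assumption, jointly in $(x,y)$ | Guarantee | Function values |
|---|---|---|
| $G$-Lipschitz | $f(z)-f(z^*)\le(1+3\theta)GR/\sqrt T$ | $O(m^2\sqrt T\log T)$ |
| $\beta$-smooth | $f(z)-f(z^*)\le(1+13\theta)\beta R^2/T^2$ | $2T+O(m^2\sqrt T\log T)$ |
| smooth, strongly convex, $\kappa\ge36/\theta^4$ | $\lVert z-z^*\rVert^2\le20R^2e^{-2(1-4\theta)T/\sqrt\kappa}$ | $2T+O(m^2\sqrt T(\log T+T/\sqrt\kappa))$ |

For comparison, consider deterministic methods that receive the value and the *entire* gradient at $T$ points. In high dimension, their worst-case errors in the three rows are at least

$$GR/\sqrt{T+1},\qquad (1-o(1))\beta R^2/T^2,\qquad (1-\kappa^{-1/2})^{2T}R^2$$

(Drori & Teboulle, 2016; Drori, 2017; Drori & Taylor, 2022). We match the first two constants and the third exponent up to $1+O(\theta)$. Inspections have lower-order cost once $T$ exceeds $m^4$ by logarithmic factors. In this regime the total cost improves on Joint Descent by a factor of order $m$, so its bound is not optimal in general.

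For stochastic losses, we also determine how often the tuner must inspect. Theorems 4 and 5 give the minimax trade-off between training samples, inspected samples and noise, up to a logarithm.

## 2 PRELIMINARIES

Norms are Euclidean unless marked, and $\|v\|_H^2=v^\top Hv$. A convex function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. If it is also $\alpha$-strongly convex, we write $\kappa=\beta/\alpha$, with $\kappa=\infty$ when $\alpha=0$. Every convex $1$-smooth $\varphi$ satisfies (Nesterov, 2004, Theorem 2.1.5)

$$\varphi(z')\ge\varphi(z)+\langle\nabla\varphi(z),z'-z\rangle+\tfrac12\|\nabla\varphi(z')-\nabla\varphi(z)\|^2.\tag{1}$$

The tuner's state is a quadratic function of both blocks.

**Definition 2.** *Let $Y\ni y^*$ be closed and convex, and let $Q$ be a quadratic with Hessian $H\succ0$. Write $\hat z=[\hat x,u]$ for its minimizer over $\mathbb R^{n_x}\times Y$. Its predictor, metric and potential are*

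$$W=H_{yx}H_{xx}^{-1},\qquad M=H_{yy}-H_{yx}H_{xx}^{-1}H_{xy},\qquad\Psi=Q(z^*)-Q(\hat z).$$

*Subscripts and primes on $Q$ carry over to these objects.*

### 2.1 Prediction vs inspection guarantees

We will predict the second block of a gradient $d=[a,b]$ by $Wa$. Part (c) below says that every observed misprediction increases the determinant of an $m\times m$ matrix. The dimension $n_x$ does not appear.

**Lemma 3.** *Let $d=[a,b]$, $z_0$ and $\tilde b$ be vectors, let $\gamma\ge0$, and let $J\ge0$ be a convex quadratic. Put*

$$Q'(z)=Q(z)+\langle\tilde b,y-u\rangle+\tfrac\gamma2\langle d,z-z_0\rangle^2+J(z).$$

*(a) $\Psi\ge\frac12\|\hat z-z^*\|_H^2\ge\frac12\|u-y^*\|_M^2$.*

*(b) $\Psi'\le\Psi-\langle\tilde b,u-y^*\rangle+\frac12\|\tilde b\|_{M^{-1}}^2+\frac\gamma2\langle d,z_0-z^*\rangle^2+J(z^*)$.*

*(c) $M'\succeq M$. If $\gamma\|d\|_{H^{-1}}^2\le1$, then $\gamma\|b-Wa\|_{M^{-1}}^2\le2\log(\det M'/\det M)$.*

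*(d) If $H\succeq\operatorname{diag}(c_x\mathbf I,c_y\mathbf I)\succ0$, then $M\succeq c_y\mathbf I$ and*

$$\|Wa\|_{M^{-1}}^2\le\|a\|^2/c_x,\qquad\|d\|_{H^{-1}}^2\le2\|a\|^2/c_x+2\|b\|_{M^{-1}}^2.$$

Proofs are in the appendix.

## 3 JOINT OPTIMIZATION CONVERGENCE RATES

### 3.1 Vanilla rates

We begin with an informal calculation. Let $d_t$ be the full gradient at $z_t$. The usual analysis bounds the sum of $\xi_t=\langle d_t,z_t-z^*\rangle$. Convexity gives $\xi_t\ge0$, so on a bounded problem $\xi_t^2\lesssim\xi_t$.

Suppose that we inspect with probability $p$. We can then add $\langle d_t,z-z_t\rangle^2$ to the regularizer with weight of order $1/p$, and pay only a fraction of the sum being bounded. By Lemma 3(c), the debiased predictions have total variance $\tilde O(m/p)$. This is comparable to the trainer's regret $\sqrt T$ already at $p\approx m/\sqrt T$.

> **Algorithm 1: Regression Tuning**
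>
> **Input:** a trainer started at $x_1$, a set $Y\ni0$, weights $c_x,c_y,\gamma>0$, inspection probability $p$
>
> $Q_1(z)=\frac{c_x}2\|x-x_1\|^2+\frac{c_y}2\|y\|^2$
>
> **for** $t=1,\dots,T$, with current loss $f_t$, **do**
>
> - **Tuning Step:** Set $y_t=u_t$ and $z_t=[x_t,y_t]$.
> - **Training Step:** The trainer receives $a_t=\nabla_xf_t(z_t)$ and moves to $x_{t+1}$.
> - **Inspection:** Draw $I_t\sim\operatorname{Bernoulli}(p)$. Compute $b_t=\nabla_yf_t(z_t)$ only if $I_t=1$.
> - **Prediction:** $\tilde b_t=W_ta_t+\frac{I_t}p(b_t-W_ta_t)$.
> - **Update:** $Q_{t+1}(z)=Q_t(z)+\langle\tilde b_t,y-u_t\rangle+\frac{\gamma I_t}2\langle[a_t,b_t],z-z_t\rangle^2$.
>
> **return** $\bar z=\frac1T\sum_tz_t$

Here $W_t$ is exactly the ridge regression of the inspected $b_j$ on the corresponding $a_j$.

In the *stochastic model*, the losses $f_1,f_2,\dots$ are i.i.d. finite convex functions with mean $f$. We minimize over $X\times Y$, where $X$ is compact and convex with diameter at most $R$, and $Y=[0,1]^m$. Every subgradient $[a,b]$ of every loss satisfies $\|a\|\le G$ and $\|b\|_1\le B$, where $B\ge GR$. A known number $\Delta$ bounds the noise:

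$$\mathbb E\Big[f_t(z^*)-\min_{X\times Y}f_t\Big]\le\Delta.$$

We may take $\Delta=0$ for deterministic objectives and for models that interpolate their data.

A trainer has regret $\mathrm{Reg}_T$ if it stays in $X$ and $\mathbb E\sum_t\langle a_t,x_t-x\rangle\le\mathrm{Reg}_T$ for every $x\in X$ and every adaptively chosen sequence with $\|a_t\|\le G$. Projected SGD has regret $GR\sqrt T$.

**Theorem 4.** *In the stochastic model, let $1\le N\le T$ and $\ell=\log(2+T)$. For any trainer, Algorithm 1 with the parameters of Appendix A.2 inspects $N$ samples in expectation and satisfies*

$$\mathbb Ef(\bar z)-f(z^*)\le\frac{2\,\mathrm{Reg}_T}T+\frac{3GR}{\sqrt T}+13\left(\frac{Bm\ell}N+\sqrt{\frac{B\Delta m\ell}N}\right).$$

The last two terms have the familiar form of the error from selecting $m$ parameters on a validation set of size $N$. Here they are attained while training only one model. A standard hypercube argument shows that the bound is nearly tight.

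**Theorem 5.** *Let $m\le N\le T$, $0\le\Delta\le B$ and $n_x\ge2T$. Suppose that an algorithm draws $T$ losses and may query their $x$-gradients freely, but queries values or $y$-gradients of at most $N$ of them in expectation. On some instance of the stochastic model, its expected error is at least*

$$\frac1{48}\left(\frac{GR}{\sqrt T}+\frac{Bm}N+\sqrt{\frac{B\Delta m}N}\right).$$

For example, take $\Delta=0$, $B=GR$ and $\sqrt T\ge m\ell$. Up to a logarithm, $m\sqrt T$ inspected samples are necessary and sufficient to preserve the rate of SGD. For deterministic objectives, the leading constant can be preserved too.

**Theorem 6.** *Let $f$ be convex and $G$-Lipschitz, with a minimizer satisfying $\|z^*\|\le R$, and let $\theta\in(0,1/10]$. Let the trainer be subgradient descent from $0$ with step $R/(G\sqrt T)$, projected onto the ball of radius $R$. With the parameters of Appendix A.2, Algorithm 1 makes at most $4m\ell\sqrt T/\theta^2$ inspections in expectation, and*

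$$\mathbb Ef(\bar z)-f(z^*)\le(1+3\theta)GR/\sqrt T.$$

### 3.2 Acceleration with predicted gradients

Under acceleration, one large undetected error in $\nabla_yf$ can consume the whole error budget. We therefore inspect with a probability that grows with the size of the unseen gradient. One random probe realizes such a probability. Its value is needed only after an inspection, when it can be computed.

Let $f$ be convex and $\beta$-smooth on the whole space, with $\|z^*\|\le R$. Replacing $f(z)$ by $f(Rz)/(\beta R^2)$, we describe the algorithm for $\beta=R=1$. Put $\mu=(1-\theta)/\kappa$, $A_0=0$ and $\sigma_0=1$. Define $w_t>0$ by

$$w_t^2=2(1-3\theta)\sigma_{t-1}A_t,\qquad A_t=A_{t-1}+(1-\theta)w_t,\qquad\sigma_t=1+2\mu A_t.\tag{2}$$

The tuner also uses

$$L=\log(2T^2\sigma_T),\qquad\lambda=\frac{\delta\theta^3}{30},\qquad\rho=\frac{\lambda}{mL}\Big(\frac{\delta\theta}{100}\Big)^2.$$

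> **Algorithm 2: Accelerated Regression Tuning**
>
> **Input:** $T,\kappa,\theta,\delta$
>
> $Y=\mathbb R^m$, $\;v_1=0$, $\;z_0^+=0$, $\;Q_1(z)=\frac\theta4\|x\|^2+\frac12\|y\|^2$
>
> **for** $t=1,\dots,T$ **do**
>
> - **Linear Combination:** $s_t=[v_t,u_t]$ and $z_t=\dfrac{A_{t-1}z_{t-1}^++w_ts_t}{A_{t-1}+w_t}$. Write $d_t=[a_t,b_t]=w_t\nabla f(z_t)$.
> - **Training Step:** Query $a_t$. Set $q_t^x=a_t/w_t+\mu(v_t-x_t)$, $\;x_t^+=x_t-q_t^x$ and $v_{t+1}=v_t-(w_t/\sigma_t)q_t^x$.
> - **Probe:** Independently draw $g_t,g_t'\sim\mathcal N(0,1)$ and $\chi_t\sim\mathcal N\big(0,H_t^{-1}+(z_t-\hat z_t)(z_t-\hat z_t)^\top\big)$. Let $I_t$ indicate that $|\langle d_t,\chi_t\rangle+g_t/\sqrt T|>\rho|g_t'|$.
> - **Inspection:** If $I_t=1$, compute $b_t$ and
> $$\nu_t=\sqrt{\|d_t\|_{H_t^{-1}}^2+\langle d_t,z_t-\hat z_t\rangle^2+1/T},\qquad p_t=\tfrac2\pi\arctan(\nu_t/\rho).$$
> - **Prediction:** $\tilde b_t=W_ta_t+\frac{I_t}{p_t}(b_t-W_ta_t)$ and $\gamma_t=\frac{\lambda I_t}{p_t\nu_t}$.
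> - **Tuning Step:** $q_t^y=\tilde b_t/w_t+\mu(u_t-y_t)$ and $y_t^+=y_t-\sigma_{t-1}M_t^{-1}q_t^y$.
> - **Update:**
> $$Q_{t+1}(z)=Q_t(z)+w_t\langle q_t^y,y-u_t\rangle+\tfrac{\gamma_t}2\langle d_t,z-z_t\rangle^2+\tfrac{\sigma_t-\sigma_{t-1}}2\big(\tfrac\theta2\|x-v_t\|^2+\|y-u_t\|^2\big).$$
>
> **return** $z_T^+=[x_T^+,y_T^+]$ if $\kappa=\infty$, and $s_{T+1}=[v_{T+1},u_{T+1}]$ otherwise

The $x$-coordinates follow an ordinary momentum method with preset coefficients. At $\mu=\theta=0$, it is the main recursion of the optimized gradient method of Kim & Fessler (2016).

**Theorem 7.** *Let $\theta\in(0,1/10]$ and $\delta\in(0,1)$. Let $f$ be jointly convex and $\beta$-smooth, with condition number $\kappa\in[36/\theta^4,\infty]$ and a minimizer satisfying $\|z^*\|\le R$. With probability at least $1-\delta$, Algorithm 2 uses $T$ training gradients and*

$$2T+O\big(\delta^{-4}\theta^{-7}m^2L\sqrt T\big)$$

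*function values, where $L=O(\log(2T)+T/\sqrt\kappa)$, and its output $z$ satisfies*

$$f(z)-f(z^*)\le(1+13\theta)\frac{\beta R^2}{T^2}\quad\text{if }\kappa=\infty,$$

$$\|z-z^*\|^2\le20R^2e^{-2(1-4\theta)T/\sqrt\kappa}\quad\text{if }\kappa<\infty.$$

**Corollary 8.** *For jointly smooth and strongly convex $f$ with $\|z^*\|\le R$, and $\epsilon\le1/2$, a total of $O(\sqrt\kappa\log(1/\epsilon)+m^4\log^2(\kappa/\epsilon))$ oracle calls gives $\|z-z^*\|^2\le\epsilon R^2$ with probability $0.99$.*

Indeed, fix $\theta=1/10$ and $\delta=1/100$, decrease $\alpha$ by a constant factor if necessary, and use $m^2L\sqrt T\le T+m^4L^2$.

## 4 LIMITATIONS

We assume one jointly convex objective with known problem constants. Nonconvex models and separate validation objectives are not covered. Function values and arithmetic are exact, and we give no polynomial bound on the precision needed by Algorithm 2. The tuner stores one training gradient per inspection. Its constants are large, and we report no experiments.

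Theorem 5 concerns inspected samples in the stochastic model. It does not show that the term $m^4$ in Corollary 8 is necessary, and the lower bound of Dorn et al. (2026) saturates at $m^2$.

## REFERENCES

Anonymous. Joint Descent: Training and tuning simultaneously. Manuscript under double-blind review.

N. Cesa-Bianchi, C. Gentile, and F. Orabona. Robust bounds for classification via selective sampling. *ICML*, 2009.

K. Ciosek, N. Felicioni, J. Elenter, and E. Imani. Gradient prediction with control variates under discounted compute. arXiv:2511.05187, 2025.

Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.

Y. Drori. The exact information-based complexity of smooth convex minimization. *Journal of Complexity*, 2017.

Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. *Journal of Complexity*, 2022.

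Y. Drori and M. Teboulle. An optimal variant of Kelley's cutting-plane method. *Mathematical Programming*, 2016.

I. Fomin and A. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441, 2026.

E. Gladin, M. Alkousa, and A. Gasnikov. On solving convex min-min problems with smoothness and strong convexity in one variable group and small dimension of the other. arXiv:2102.00584, 2021.

F. Hanzely, K. Mishchenko, and P. Richtárik. SEGA: Variance reduction via gradient sketching. *NeurIPS*, 2018.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

M. Jaderberg et al. Decoupled neural interfaces using synthetic gradients. *ICML*, 2017.

D. Kim and J. Fessler. Optimized first-order methods for smooth convex minimization. *Mathematical Programming*, 2016.

D. Kovalev, A. Gasnikov, and G. Malinovsky. An optimal algorithm for strongly convex min-min optimization. arXiv:2212.14439, 2022.

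Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

A. Taylor and Y. Drori. An optimal gradient method for smooth strongly convex minimization. *Mathematical Programming*, 2023.

T. van Erven and W. Koolen. MetaGrad: Multiple learning rates in online learning. *NeurIPS*, 2016.

B. Van Scoy, R. Freeman, and K. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Systems Letters*, 2018.

## A PROOFS

For both algorithms, write

$$d_t=[a_t,b_t],\qquad r_t=b_t-W_ta_t,\qquad e_t=\tilde b_t-b_t,\qquad\xi_t=\langle d_t,z_t-z^*\rangle.$$

These quantities, and $\nu_t,p_t$ in Algorithm 2, are defined at every step, whether or not they are computed.

### A.1 Proof of Lemma 3

Completing the square and block inversion give

$$\|y\|_M^2=\min_x\|[x,y]\|_H^2,\qquad\|[a,b]\|_{H^{-1}}^2=\|a\|_{H_{xx}^{-1}}^2+\|b-Wa\|_{M^{-1}}^2.\tag{3}$$

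The first identity shows that $M$ is monotone in $H$. By optimality of $\hat z$, every $z\in\mathbb R^{n_x}\times Y$ satisfies

$$Q(z)-Q(\hat z)\ge\tfrac12\|z-\hat z\|_H^2\ge\tfrac12\|y-u\|_M^2.$$

This proves (a). It also gives $Q'(z)\ge Q(\hat z)-\frac12\|\tilde b\|_{M^{-1}}^2$ on that set. Subtracting this lower bound from $Q'(z^*)$ proves (b).

For (c), monotonicity lets us assume $J=0$. Since $\det M=\det H/\det H_{xx}$, the matrix determinant lemma gives

$$\log\frac{\det M'}{\det M}=\log\frac{1+\gamma\|d\|_{H^{-1}}^2}{1+\gamma\|a\|_{H_{xx}^{-1}}^2}\ge\frac{\gamma\|b-Wa\|_{M^{-1}}^2}{1+\gamma\|d\|_{H^{-1}}^2}.$$

The inequality uses $\log s\ge1-1/s$ and (3).

For (d), identity (3) gives $\|Wa\|_{M^{-1}}^2\le\|[a,0]\|_{H^{-1}}^2\le\|a\|^2/c_x$ and $\|[0,b]\|_{H^{-1}}=\|b\|_{M^{-1}}$. The remaining claims follow from monotonicity and the triangle inequality. ∎

### A.2 Proofs of Theorems 4 and 6

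Sum Lemma 3(b) over the steps. Since $\Psi_{T+1}\ge0$ and $\tilde b_t$ has mean $b_t$ over $I_t$,

$$\mathbb E\sum_t\xi_t\le\mathbb E\sum_t\langle a_t,x_t-x^*\rangle+\Psi_1+\frac12\mathbb E\sum_t\|\tilde b_t\|_{M_t^{-1}}^2+\frac{p\gamma}2\mathbb E\sum_t\xi_t^2.\tag{4}$$

Suppose also that

$$\gamma\big(\|a_t\|^2/c_x+\|b_t\|^2/c_y\big)\le1\quad\text{for all }t.\tag{5}$$

Then $M_{T+1}\preceq(H_{T+1})_{yy}\preceq(1+T)c_y\mathbf I$, while $M_1=c_y\mathbf I$. Lemma 3(c) applies at every step and yields

$$\sum_tI_t\|r_t\|_{M_t^{-1}}^2\le2m\ell/\gamma.\tag{6}$$

**Theorem 4.** Choose

$$p=\frac NT,\quad\theta=\min\Big\{1,\sqrt{\frac{Bm\ell}{N\Delta}}\Big\},\quad\gamma=\frac\theta{2pB},\quad c_x=\frac{G\sqrt T}R+2\gamma G^2,\quad c_y=2\gamma B^2,$$

with $\theta=1$ if $\Delta=0$. Condition (5) holds. Since $GR\le B$,

$$\Psi_1\le\tfrac12c_xR^2+\tfrac12c_ym\le\tfrac12GR\sqrt T+\theta Bm/p.$$

Lemma 3(d) and (6) give

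$$\frac12\sum_t\|\tilde b_t\|_{M_t^{-1}}^2\le\frac{TG^2}{c_x}+\frac{2m\ell}{\gamma p^2}\le GR\sqrt T+\frac{4Bm\ell}{\theta p}.$$

Convexity gives

$$\xi_t\ge f_t(z_t)-f_t(z^*).\tag{7}$$

Thus the negative part of $\xi_t$ has mean at most $\Delta$. As $|\xi_t|\le2B$,

$$\tfrac{p\gamma}2\mathbb E\xi_t^2\le\tfrac\theta2\mathbb E|\xi_t|\le\tfrac\theta2\mathbb E\xi_t+\theta\Delta.$$

Substituting in (4) and using $1-\theta/2\ge1/2$, we obtain

$$\frac1T\mathbb E\sum_t\xi_t\le\frac{2\,\mathrm{Reg}_T}T+\frac{3GR}{\sqrt T}+\frac{10Bm\ell}{\theta N}+2\theta\Delta.$$

The loss $f_t$ is independent of $z_t$. By (7) and Jensen's inequality, the left side is therefore at least $\mathbb Ef(\bar z)-f(z^*)$. Our choice of $\theta$ proves the theorem with $12$ in place of $13$. ∎

**Theorem 6.** Let $Y$ be the ball of radius $R$ about $0$, put $h=R/(G\sqrt T)$, and choose

$$c_x=\frac\theta h,\qquad c_y=\frac1h,\qquad p=\min\Big\{1,\frac{4m\ell}{\theta^2\sqrt T}\Big\},\qquad\gamma=\frac\theta{2pGR}.$$

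The trainer satisfies the standard bound

$$\sum_t\langle a_t,x_t-x^*\rangle\le\frac{\|x^*\|^2}{2h}+\frac h2\sum_t\|a_t\|^2.$$

Conditionally on the past, the mean of $\|\tilde b_t\|_{M_t^{-1}}^2$ is at most $h\|b_t\|^2+(1/p-1)\|r_t\|_{M_t^{-1}}^2$. The last term vanishes if $p=1$. Otherwise, the left side of (5) is at most $1/(2p\sqrt T)\le1$. By (6), these terms then contribute at most $m\ell/(\gamma p^2)=\frac\theta2GR\sqrt T$ to (4).

Finally, $0\le\xi_t\le3GR$ gives $\frac{p\gamma}2\xi_t^2\le\theta\xi_t$. Hence

$$(1-\theta)\mathbb E\sum_t\xi_t\le\frac{(1+\theta)R^2}{2h}+\frac{hG^2T}2+\frac\theta2GR\sqrt T=(1+\theta)GR\sqrt T.$$

Conclude by (7), Jensen's inequality and $(1+\theta)/(1-\theta)<1+3\theta$. ∎

### A.3 Proof of Theorem 5

We use Assouad's argument. Fix $y^*\in\{0,1\}^m$ and $q,\varepsilon\in(0,1]$. With probability $1-q$, the loss is zero. Otherwise it is $B|y_i-s|$, where $i$ is uniform and the bit $s$ equals $y_i^*$ with probability $(1+\varepsilon)/2$. The noise is $qB(1-\varepsilon)/2$, and on $Y$,

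$$f(z)-f(z^*)=\frac{qB\varepsilon}m\|y-y^*\|_1.$$

All $x$-gradients vanish, so each newly inspected loss is a fresh independent draw. In expectation, at most $Nq/m$ inspected losses involve a given coordinate.

Suppose that flipping any one bit of $y^*$ changes the law of the transcript by at most $1/2$ in total variation. Averaged over $y^*$, the error in each coordinate is then at least $1/4$. The expected objective error is thus at least $qB\varepsilon/4$. We apply this three times.

1. Take $\varepsilon=1$ and $q=m/(2N)$. The noise is zero, and a given coordinate is observed with probability at most $1/2$. The error is at least $Bm/(8N)$.
2. If $\Delta\ge Bm/N$, take $q=\Delta/B$ and $\varepsilon=\frac14\sqrt{m/(qN)}\le\frac14$. By the chain rule, the divergence between neighboring transcripts is at most $\frac{Nq}m\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac3{16}$. Pinsker's inequality bounds the total variation by $1/2$, so the error is at least $\frac1{16}\sqrt{B\Delta m/N}$. If $\Delta<Bm/N$, case 1 already implies this bound.
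3. Put the construction of case 1 in the $x$-block, with $X=[0,R/\sqrt{2T}]^{2T}\times\{0\}$, $q=1$ and losses $G|x_i-x_i^*|$. Even if all $T$ losses are revealed, each coordinate is observed with probability at most $1/2$. The error is at least $GR/(4\sqrt{2T})$.

The largest of the three bounds is at least their average. ∎

### A.4 Proof of Theorem 7

We work with $\beta=R=1$.

**The coefficients.** The assumption on $\kappa$ gives $\sqrt\mu\le\theta^2/6$. By (2),

$$\sigma_t-\sigma_{t-1}\le2\mu\sqrt{2\sigma_tA_t}\le2\sqrt\mu\,\sigma_t.$$

This proves the stated bound on $L$. Together with (2), it also gives

$$\sigma_{t-1}\ge(1-\theta)\sigma_t,\qquad w_t\ge2\sqrt{(1-3\theta)(1-\theta)\mu}\,A_t,\qquad\mu A_t\le\tfrac{\theta^2}6w_t.\tag{8}$$

Moreover, $\sqrt{A_t}-\sqrt{A_{t-1}}\ge(1-\theta)w_t/(2\sqrt{A_t})\ge\sqrt{(1-5\theta)/2}$. From this and (8),

$$A_t\ge\frac{1-5\theta}2t^2,\qquad\frac{A_{t-1}}{A_t}\le1-\frac{2(1-4\theta)}{\sqrt\kappa}.\tag{9}$$

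**A pathwise inequality.** Let

$$\varphi(z)=f(z)-f(z^*)-\tfrac\mu2\|z-z^*\|^2,\qquad k_t=\nabla\varphi(z_t).$$

The function $\varphi$ is convex and $1$-smooth, with minimum $0$ at $z^*$. Since $\xi_t\ge w_t\|z_t-z^*\|^2/\kappa$,

$$w_t\langle k_t,z_t-z^*\rangle\ge\theta\xi_t\ge0.\tag{10}$$

Put $P_t=\operatorname{diag}(\mathbf I,\sigma_{t-1}M_t^{-1})$. We have $H_t\succeq\sigma_{t-1}\operatorname{diag}(\frac\theta2\mathbf I,\mathbf I)$. Lemma 3 and (8) therefore give $P_t\preceq\mathbf I$ and, for $t\ge2$, $P_{t-1}\succeq(1-\theta)P_t$. With $q_t=[q_t^x,q_t^y]$,

$$z_t^+=z_t-P_tq_t,\qquad\zeta_t:=q_t-k_t=\mu(s_t-z^*)+[0,e_t]/w_t.$$

Define

$$F_t=\varphi(z_t)-\tfrac12\|k_t\|_{P_t}^2+\tfrac1{2\theta}\|\zeta_t\|_{P_t}^2,\qquad D_t=\tfrac{\sigma_{t-1}}2\|v_t-x^*\|^2+\Psi_t,$$

and let $\Phi_t=A_tF_t+D_{t+1}$, with $\Phi_0=D_1$. Smoothness and $P_t^2\preceq P_t$ imply

$$0\le\varphi(z_t^+)\le\varphi(z_t)-\langle k_t,P_tq_t\rangle+\tfrac12\|q_t\|_{P_t}^2\le F_t.\tag{11}$$

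In particular, $\Phi_t\ge0$.

**Lemma 9.** *For arbitrary choices of the vectors $\tilde b_j$ and the numbers $\gamma_j\ge0$, we have $\Phi_t+S_t\le\frac12+\frac\theta4+Z_t$, where*

$$S_t=\sum_{j\le t}\big(\theta^2\xi_j+\theta A_j\|k_j\|_{P_j}^2\big),\qquad Z_t=\sum_{j\le t}\Big(\tfrac{\gamma_j}2\xi_j^2+\tfrac3\theta\|e_j\|_{M_j^{-1}}^2-\langle e_j,u_j-y^*\rangle\Big).$$

*Proof.* For $t\ge2$, apply (1) with $z=z_t$ and $z'=z_{t-1}$, and weaken its norm to $\|\cdot\|_{P_{t-1}}$. Substituting $z_{t-1}=z_{t-1}^++P_{t-1}(k_{t-1}+\zeta_{t-1})$ gives

$$\varphi(z_{t-1})-\tfrac12\|k_{t-1}\|_{P_{t-1}}^2\ge\varphi(z_t)+\langle k_t,z_{t-1}^+-z_t\rangle+\tfrac12\|k_t\|_{P_{t-1}}^2+\langle k_t,P_{t-1}\zeta_{t-1}\rangle.$$

Young's inequality and $P_{t-1}\succeq(1-\theta)P_t$ yield

$$F_{t-1}\ge\varphi(z_t)+\langle k_t,z_{t-1}^+-z_t\rangle+\tfrac{1-2\theta}2\|k_t\|_{P_t}^2.$$

Inequality (1) with $z'=z^*$ yields

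$$0\ge\varphi(z_t)+\langle k_t,z^*-z_t\rangle+\tfrac12\|k_t\|_{P_t}^2.$$

Add the last two inequalities with weights $A_{t-1}$ and $(1-\theta)w_t$. At $t=1$, the first weight is zero. Using $A_{t-1}(z_t-z_{t-1}^+)=w_t(s_t-z_t)$ and (10), we get

$$A_tF_t-A_{t-1}F_{t-1}\le w_t\langle k_t,s_t-z^*\rangle-\theta^2\xi_t-(1-\theta)A_t\|k_t\|_{P_t}^2+\tfrac{A_t}{2\theta}\|\zeta_t\|_{P_t}^2.\tag{12}$$

Next, expand $\|v_{t+1}-x^*\|^2$ and apply Lemma 3(b) with linear coefficient $w_tq_t^y$. Since $\sigma_t-\sigma_{t-1}=2(1-\theta)\mu w_t$,

$$D_{t+1}-D_t\le-w_t\langle q_t,s_t-z^*\rangle+(1+\tfrac\theta2)(1-\theta)\mu w_t\|s_t-z^*\|^2+\tfrac{w_t^2}{2\sigma_{t-1}}\|q_t\|_{P_t}^2+\tfrac{\gamma_t}2\xi_t^2.$$

By the formula for $\zeta_t$, the first two terms on the right sum to at most

$$-w_t\langle k_t,s_t-z^*\rangle-\tfrac\theta2\mu w_t\|s_t-z^*\|^2-\langle e_t,u_t-y^*\rangle.$$

By (2) and Young's inequality, the third is

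$$(1-3\theta)A_t\|q_t\|_{P_t}^2\le(1-2\theta)A_t\|k_t\|_{P_t}^2+\tfrac{A_t}\theta\|\zeta_t\|_{P_t}^2.$$

Add these bounds to (12). The terms $w_t\langle k_t,s_t-z^*\rangle$ cancel. By (8) and $A_t\sigma_{t-1}\le w_t^2$, the terms in $\zeta_t$ total

$$\tfrac{3A_t}{2\theta}\|\zeta_t\|_{P_t}^2\le\tfrac\theta2\mu w_t\|s_t-z^*\|^2+\tfrac3\theta\|e_t\|_{M_t^{-1}}^2.$$

Thus $\Phi_t+S_t-Z_t$ is nonincreasing. Finally, $\Phi_0=\frac12\|z^*\|^2+\frac\theta4\|x^*\|^2\le\frac12+\frac\theta4$. ∎

**Bounds up to a stopping time.** Let $\tau$ be the first $t$ with $Z_t>\theta/4$, or $T$ if there is none. The event $\{t\le\tau\}$ is determined before the probe at step $t$.

For $t\le\tau$, Lemma 9 gives $\Psi_t\le\Phi_{t-1}\le1$. Hence

$$\|u_t-y^*\|_{M_t}\le\|\hat z_t-z^*\|_{H_t}\le\sqrt2.\tag{13}$$

The sum $S_t$ does not depend on $\tilde b_t$ or $\gamma_t$. Applying Lemma 9 with these replaced by $b_t$ and $0$ shows that $S_t\le1$ for all $t\le\tau$. In particular, $\sum_{t\le\tau}\xi_t\le\theta^{-2}$.

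By Lemma 3(d) and (2),

$$\|d_t\|_{H_t^{-1}}^2\le\frac{8A_t}\theta\|\nabla f(z_t)\|_{P_t}^2\le\frac{16A_t}\theta\big(\|k_t\|_{P_t}^2+\mu^2\|z_t-z^*\|^2\big)\le\frac{16}{\theta^2}(S_t-S_{t-1}).$$

The last step uses $\mu\|z_t-z^*\|^2\le\xi_t/w_t$ and (8).

By (13), the numbers $\xi_t$ and $\langle d_t,z_t-\hat z_t\rangle$ differ by at most $\sqrt2\|d_t\|_{H_t^{-1}}$. It follows that $\xi_t\le2\nu_t$ and $\nu_t\le\xi_t+3\|d_t\|_{H_t^{-1}}+T^{-1/2}$ for $t\le\tau$. Using Cauchy–Schwarz for the sum,

$$\max_{t\le\tau}\nu_t\le\frac3{\theta^2},\qquad\sum_{t\le\tau}\nu_t\le\frac{3\sqrt T}{\theta^2}.\tag{14}$$

**The inspections.** Write $\mathbb E_t$ for expectation given the history before the probe. Given that history, the probe statistic is $\mathcal N(0,\nu_t^2)$. A ratio of independent standard Gaussians is Cauchy, so $\mathbb E_tI_t=p_t$. Consequently, $e_t=(I_t/p_t-1)r_t$ has conditional mean zero.

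For $s>0$ we have $\arctan(1/s)/\arctan(s)\le2/s$. This follows from $\arctan s\ge\frac\pi4\min\{s,1\}$ and $\arctan(1/s)\le\min\{\pi/2,1/s\}$. Therefore

$$p_t\le\nu_t/\rho,\qquad1/p_t-1\le2\rho/\nu_t.\tag{15}$$

Since $\rho\le1$ and $\nu_t\ge T^{-1/2}$, for $t\le\tau$ we obtain

$$\gamma_t\|d_t\|_{H_t^{-1}}^2\le\lambda(\nu_t+2\rho)\le1,\qquad\gamma_t\le3\lambda T.$$

The weights $w_t$ increase, so $A_t\le Tw_t$, and (2) gives $w_t\le2T\sigma_T$. Adding (1) for $f$ in both directions between $z_t$ and $z^*$ gives $\|b_t\|^2\le w_t\xi_t$. Hence

$$M_{\tau+1}\preceq\Big(\sigma_T+\sum_{t\le\tau}\gamma_t\|b_t\|^2\Big)\mathbf I\preceq\big(1+6\lambda\theta^{-2}T^2\big)\sigma_T\mathbf I\preceq e^L\mathbf I.$$

As $M_1=\mathbf I$, inequality (15) and Lemma 3(c) bound the total variance:

$$V:=\mathbb E\sum_{t\le\tau}\|e_t\|_{M_t^{-1}}^2\le\frac{2\rho}\lambda\,\mathbb E\sum_{t\le\tau}\gamma_t\|r_t\|_{M_t^{-1}}^2\le\frac{4\rho mL}\lambda=\Big(\frac{\delta\theta}{50}\Big)^2.$$

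We now bound the three parts of $Z_\tau$. For the first, $\mathbb E_t[\frac{\gamma_t}2\xi_t^2]=\lambda\xi_t^2/(2\nu_t)\le\lambda\xi_t$. The second has mean $3V/\theta$. The third is a stopped martingale, with second moment at most $2V$ by (13). Thus

$$\mathbb E|Z_\tau|\le\lambda/\theta^2+3V/\theta+\sqrt{2V}\le\delta\theta/12.$$

By (14) and (15), we also have $\mathbb E\sum_{t\le\tau}I_t\le3\sqrt T/(\theta^2\rho)$. Apply Markov's inequality to both bounds. With probability at least $1-2\delta/3$,

$$\tau=T,\qquad\Phi_T\le\frac{1+\theta}2,\qquad\sum_{t\le T}I_t\le\frac{9\sqrt T}{\delta\theta^2\rho}.$$

Each step uses two function values, and each inspection uses $m$ more. This proves the oracle count.

**The rates.** If $\kappa=\infty$, then (9) and (11) give

$$f(z_T^+)-f(z^*)\le\frac{\Phi_T}{A_T}\le\frac{1+\theta}{(1-5\theta)T^2}\le\frac{1+12\theta}{T^2}.$$

If $\kappa<\infty$, put $\omega=2(1-4\theta)/\sqrt\kappa$ and $t_0=\lceil\sqrt\kappa\rceil$. By (9), $A_{t_0}\ge\kappa/4$. For $T\ge t_0$, it follows that

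$$\sigma_T\ge2\mu A_T\ge0.45\,e^{\omega(T-t_0)}\ge e^{\omega T}/17.$$

For $T<t_0$, the same final bound follows from $\sigma_T\ge1$. Lemma 3 gives $\frac{\sigma_T}2\|s_{T+1}-z^*\|^2\le D_{T+1}\le\Phi_T$. Hence $\|s_{T+1}-z^*\|^2\le19e^{-\omega T}$. Undoing the normalization completes the proof for exact derivatives. ∎

### A.5 Finite differences

The preceding proofs leave slack in each error bound, and $\delta/3$ in the probability. We use it to replace derivatives in $y$ by finite differences of step $\eta$.

**Algorithm 1.** Take the trainer's gradient and all differences at $(x_t,y_t+\varsigma U_t)$, where $\varsigma>0$ and $U_t$ is uniform on $[0,1]^m$. Almost surely, $f_t(x_t,\cdot)$ has a gradient $b_t^0$ there. Any partial subgradient $a_t$ extends to a full subgradient (Rockafellar, 1970, Theorem 23.9), and its second block must be $b_t^0$.

Let $b_t$ be the vector of forward differences, projected onto a known convex set containing $b_t^0$. This set is $\{\|b\|_1\le B\}$ in Theorem 4 and $\{\|b\|^2\le G^2-\|a_t\|^2\}$ in Theorem 6.

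For a convex $K$-Lipschitz function $\psi$ of one variable, the forward difference at $s$ exceeds $\psi'(s)$ by an amount in $[0,\psi'(s+\eta)-\psi'(s)]$. Its average over an interval of length $\varsigma$ is therefore at most $2K\eta/\varsigma$. Thus $\mathbb E\|b_t-b_t^0\|\le2mK\eta/\varsigma$, with $K=B$ or $K=G$.

Choose $\varsigma$ small, and then $\eta$ small. Inequality (7) now holds up to a nonnegative error of arbitrarily small mean. Appendix A.2 used only (7) and the norm bounds on $a_t,b_t$. Its conclusions change by at most a constant times that mean, which fits in the slack.

**Algorithm 2.** By smoothness, the error is at most $w_t\eta\|\chi_t\|^2/2$ in a probe and $w_t\eta\sqrt m/2$ in an inspection.

Fix a string $(I_1,\dots,I_T)$. Given this string, the run is deterministic, because the Gaussian draws affect only the inspection decisions. We have $H_t\succeq\frac\theta2\mathbf I$, $\nu_t\ge T^{-1/2}$ and $\|\nabla f(0)\|\le1$, and $\nabla f$ is $1$-Lipschitz. Each update is therefore bounded and Lipschitz on bounded sets of states, uniformly in $f$. By induction, for $\eta\le1$ the exact and implemented states differ by at most $C\eta$. Here $C$ depends only on the dimensions and the inputs of the algorithm.

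Given the same past decisions, the probability of inspecting is the mean of a $(1/\rho)$-Lipschitz function of the probe statistic. Couple the two probes by writing $\chi_t=H_t^{-1/2}\chi+(z_t-\hat z_t)g$, with common standard Gaussians $\chi$ and $g$. The two probabilities then differ by at most $C'\eta$, for another such constant.

Consequently, the runs can be coupled to make identical decisions except with probability $C'T\eta$. For sufficiently small $\eta$, this probability is below $\delta/3$ and the difference between the outputs fits in the slack. ∎
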